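# Differentially Private Quantiles from a Few Order Statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

A comparison-based quantile sketch needs the values of its items only when an answer is released. We ask how many values a differentially private release must read. Over a universe of size $U$, two order statistics at random ranks suffice for pure $\epsilon$-differential privacy with the optimal rank error $O(\epsilon^{-1}\log U)$, at any constant failure probability. Under approximate privacy, each further *pair* of values removes one more logarithm, and an unpaired value does not. For every fixed $t$ and small $\delta$, the best error with $t$ values is
$$\left(\log^{(\lfloor t/2\rfloor)}U+\log\min\{U,1/\delta\}\right)^{\Theta(1)}.$$
We also separate deterministic from randomized comparison-based sketches. For a purely private $\alpha$-approximate median, the former must store $\Omega(\log U/(\alpha\epsilon))$ items, while the latter need only $O(\alpha^{-1}\log^2(\alpha^{-1}\log(U/\epsilon)))$.

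## 1 Introduction

A quantile is determined by the order of the data. Selection algorithms, and most streaming sketches, locate the right item by comparisons alone and then report its value. Without privacy, one value is all they need.

Differential privacy (DP) rules out reporting that item. The answer must be a point that does not depend too much on any one individual, and finding such a point requires looking at where the data lie in the universe.

Alabi, Ben-Eliezer and Chaturvedi [1] combine these two kinds of computation. They run the comparison-based Greenwald–Khanna sketch [9] and then apply the exponential mechanism to the stored values. To make the second stage private, they enlarge the sketch by a factor of about $\epsilon^{-1}\log U$, where $U$ is the universe size. This supplies that many stored values near the target. Their division of labor suggests a question that, to our knowledge, has not been studied:

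> *If comparisons are free, how many data values must be read to release an accurate quantile with differential privacy?*

### 1.1 Our Contributions

Call a mechanism *$t$-read* if it compares items freely but reads at most $t$ values. Below, the failure probability is any constant, and $\log^{(h)}$ is the $h$-fold logarithm.

1. **Two reads suffice for optimal pure DP.** A 2-read $\epsilon$-DP mechanism has rank error $O(\epsilon^{-1}\log U)$ (Theorem 4.4). This is optimal even with access to all the data. One read forces error $U^{\Omega(1)}$.

2. **Each pair of reads removes one logarithm.** For fixed $h$ and $\epsilon$, a mechanism with $2h$ reads achieves $(\epsilon,\delta)$-DP with error $O(\log^{(h)}U+\log(1/\delta))$ (Theorem 4.4). The ranks it reads are chosen independently of the data, and their number does not depend on $\epsilon$ or $\delta$.

3. **This hierarchy is exact, up to the exponent.** With $2h+1$ reads, even adaptive ones, the error is at least $\min\{\log^{(h)}U,1/\delta\}^{\Omega(1)}$ (Theorem 5.4).

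4. **Randomness is necessary for small private sketches.** The space bound of [1] is optimal among deterministic comparison-based sketches, up to its factor $\log(\alpha\epsilon n)$ (Theorem 6.1). A randomized one depends only polylogarithmically on $\log U$ and $1/\epsilon$ (Theorem 6.3).

## 2 Related Work

### 2.1 Quantile Sketches

The Greenwald–Khanna sketch is optimal among deterministic comparison-based sketches [7]. The merge-and-halve sketch of Section 6.2 follows [16, 2, 14]. Our additions are the random shifts and the privacy analysis.

The private sketch of [1] stores $O((\alpha\epsilon)^{-1}\log(U/\beta)\log(\alpha\epsilon n))$ items for failure probability $\beta$. Its authors suggest that avoiding the product $\alpha^{-1}\epsilon^{-1}$ requires a different sketch or randomness, and Theorem 6.1 confirms this. Kaplan and Stemmer [13] instead sanitize the stream block by block. Under pure DP their space grows with $\log U$, and they remove the dependence on $\epsilon$ for streams of length at least about $1/(\alpha^2\epsilon)$.

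### 2.2 Differential Privacy

**Private quantiles.** The exponential mechanism [17, 18] has error $O(\epsilon^{-1}\log U)$. Applying it to a subsample [15] of the items near the target keeps this error and uses $O(\log U)$ reads. Under approximate DP, the sample complexity grows with $\log^*U$ [4, 5, 12, 6]. Subsampling the algorithm of Cohen et al. [6] gives $\tilde O(\log^*U\cdot\log^2(1/\delta))$ reads. The lower bounds in this line concern the size of the dataset, rather than the number of values read.

**Techniques we build on.** Replacing a point by the height at which it leaves a path in the dyadic tree comes from Bun et al. [5] and Kaplan et al. [12]. Our hard instances exponentiate the universe, as in [5]. Random ranks are used in [6, 11] to cut out slices, which are then read in full. Our decoy outputs resemble the privacy blanket of [3], except that they depend on the data. Packing arguments [10] and mixing with a uniform output to remove $\delta$ (see [11]) are standard.

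## 3 Preliminaries and Notation

The universe is $\mathcal X=\{0,\dots,U-1\}$ with $U\ge2$. We write $\log x=\max\{1,\log_2x\}$ and $\log^{(0)}x=x$. Throughout, $0<\epsilon\le1$ and $0<\beta\le1/2$. All intervals are sets of integers.

### 3.1 Differential Privacy

Datasets $X,X'\in\mathcal X^n$ are *neighbors*, written $X\sim X'$, if they differ in one entry. A mechanism with output law $P_X$ is $(\epsilon,\delta)$-DP [8] if $P_X(S)\le e^\epsilon P_{X'}(S)+\delta$ for all $X\sim X'$ and all $S$. It is $\epsilon$-DP if $\delta=0$. Along a chain of $k$ neighboring steps from $X$ to $X'$, this gives
$$P_X(S)\le e^{k\epsilon}\big(P_{X'}(S)+k\delta\big).\tag{1}$$

### 3.2 Quantile Approximation

Let $x_{(1)}\le\dots\le x_{(n)}$ be the order statistics of $X$. Set $x_{(i)}=0$ for $i<1$ and $x_{(i)}=U-1$ for $i>n$. The target rank is $r^*=\lceil qn\rceil$. An answer $y$ has *error at most $E$* if $x_{(r^*-E)}\le y\le x_{(r^*+E)}$. It is *$\alpha$-approximate* if its error is at most $\lfloor\alpha n\rfloor$. In lower bounds we assume $E<r^*\le n-E$.

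**Definition 3.1.** The *pattern* of $X$ records which of $<,=,>$ holds for each pair of positions. A *$t$-read mechanism* receives the pattern and reads the values of at most $t$ entries, which it may choose randomly and adaptively.

**Lemma 3.2.** Let $X\sim X'$. Then $x_{(i-1)}\le x'_{(i)}\le x_{(i+1)}$ for all $i$. If $i$ is uniform on $w$ consecutive integers, the laws of $x_{(i)}$ and $x'_{(i)}$ have total variation distance at most $1/w$.

*Proof.* By symmetry, assume that the changed entry increases. There are $i_0\le i_1$ such that $x'_{(i)}=x_{(i+1)}$ for $i_0\le i<i_1$, the value $x'_{(i_1)}$ lies in $[x_{(i_1)},x_{(i_1+1)}]$, and all other order statistics agree. This gives the first claim. It also shows that the multisets of values in any window of ranks differ by at most one substitution. ∎

**Lemma 3.3 (packing).** If an $(\epsilon,\delta)$-DP mechanism has error at most $E$ with probability at least $1/2$, and $m=2E+1$, then $1/2\le e^{m\epsilon}(1/U+m\delta)$.

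*Proof.* Let $X^y$ equal $y$ on the $m$ ranks around $r^*$, with $0$ below and $U-1$ above. Its only correct answer is $y$. Some $y$ is output with probability at most $1/U$ on $X^0$. Apply (1). ∎

## 4 Differentially Private Algorithms

**Hiding an item among decoys.** Suppose we read values $a<b$ on either side of the target. The midpoint of the smallest dyadic cell containing both lies between them. Releasing it is not private, since one item can create an output that was otherwise impossible. However, if each rank is uniform over $w$ choices, one item changes any probability by at most $2/w$. Moreover, every possible output is one of the $O(\log U)$ cell boundaries around the middle item. We therefore sometimes release a random such boundary as a decoy. The decoys mask the change once $w$ is about $\epsilon^{-1}\log U$.

**Shortening the list.** The error is thus governed by the number of decoys. With $h$ pairs of values, we can use a list of length about $\log^{(h)}U$.

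**Outline.** Definition 4.1 constructs the lists, and Lemma 4.2 shows that they usually contain a correct answer. Lemma 4.3 proves privacy, and Theorem 4.4 collects the guarantees.

### 4.1 Lists and Witnesses

The *cell* of height $k$ containing $x\ge0$ is $C_k(x)=[l,l+2^k)$, where $l=2^k\lfloor x/2^k\rfloor$. Its *endpoints* are $\partial_k(x)=\{l,l+2^k\}$. Let $\mathrm{ht}(x,x')$ be the least $k$ with $C_k(x)=C_k(x')$. If $x,x'\in[0,N]$, then $\mathrm{ht}(x,x')\in[0,N']$, where $N'$ is the bit length of $N$. An interval *straddles* $y$ if it contains both $y-1$ and $y$.

**Definition 4.1.** Let $\mathcal L^N_0=[0,N]$. For $h\ge1$ and $u\in[0,N]^h$, the list $\mathcal L^N_h(u)$ consists of the following elements of $[0,N]$, for each $i\le h$:

- the point $u_i$;
- the endpoints $\partial_{\sigma-1}(u_i)$, for each positive $\sigma\in\mathcal L^{N'}_{h-1}\big((\mathrm{ht}(u_i,u_j))_{j\ne i}\big)$.

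The *witnesses* of nonempty intervals $I_1,\dots,I_h\subseteq[0,N]$ are
$$W(I_1,\dots,I_h)=\bigcap_{u\in I_1\times\dots\times I_h}\mathcal L_h^N(u).$$
The tuple is *good* if some witness lies in its *hull*, the smallest interval containing all the $I_i$. Otherwise it is *bad*.

Shrinking the intervals can only add witnesses. Passing from $h-1$ to $h$ multiplies the bound on the list size by at most $3h$. Taking the bit length $h$ times from $U-1$ gives at most $\log^{(h)}U+3$. Hence, for $N=U-1$,
$$|W|\le\ell:=3^h\,h!\,(\log^{(h)}U+4).$$

**Lemma 4.2.** Let $I_1,\dots,I_M\subseteq[0,N]$ be nonempty intervals such that each point is straddled by at most $p$ of them. At most $B_h\,pM^{h-1}$ index tuples in $\{1,\dots,M\}^h$ are bad, where $B_1=0$ and $B_h\le2^{h+1}h!$.

*Proof.* Let $h=1$ and $I=[a,b]$. If $a=b$, then $a$ is a witness. Otherwise put $\sigma=\mathrm{ht}(a,b)$. The cells $C_{\sigma-1}(a)$ and $C_{\sigma-1}(b)$ cover $I$ and share an endpoint in $(a,b]$. That endpoint is a witness.

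Now let $h\ge2$. Let $Q_j$ be the smallest cell containing $I_j$, and let $d_j$ be its height. In a bad tuple, choose a position whose index $j$ minimizes $d_j$. We have $d_j\ge1$, because the element of a singleton interval is a witness.

Call $k$ a *blocker* of $j$ if $d_k\ge d_j$ and $I_k$ meets $Q_j$. In that case $I_k$ straddles an endpoint or the midpoint of $Q_j$, so $j$ has at most $3p$ blockers. If no other position of the tuple holds a blocker, then all the other intervals are disjoint from $Q_j$.

For $x\notin Q_j$, the value $\phi(x)=\mathrm{ht}(u,x)$ is the same for all $u\in Q_j$, and it exceeds $d_j$. For each $I_k$ disjoint from $Q_j$, put
$$I'_k=[\min\phi(I_k),\max\phi(I_k)]\subseteq[0,N'].$$
If $I'_k$ straddles $\sigma$, then $I_k$ has points inside and outside $C_{\sigma-1}(u)$, so it straddles an endpoint of that cell. Thus the intervals $I'_k$ satisfy the hypothesis with $2p$ in place of $p$.

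Suppose the other $h-1$ positions form a good tuple of intervals $I'_k$, with a witness $\sigma$ in their hull. Since $\sigma>d_j$, the cell $C=C_{\sigma-1}(u)$ is the same for all $u\in I_j$. Some point $x$ of one of the other intervals has $\phi(x)\ge\sigma$, and so lies outside $C$. The endpoint of $C$ on the side of $x$ lies in the hull of the original tuple. By Definition 4.1 it is a witness, which contradicts badness.

There are $hM$ choices of the position and of $j$. By induction, the number of bad tuples is at most
$$hM\big(3p(h-1)+2pB_{h-1}\big)M^{h-2}.$$
So we may take $B_h=h(3(h-1)+2B_{h-1})$. This gives $B_h/(2^hh!)=\sum_{i=2}^h 3/(2^i(i-2)!)<2$. ∎

### 4.2 DPPairs: A Decoy Based Approach

Fix $h\ge1$ and $\delta\in[0,1)$, and set
$$\gamma=\frac\beta3,\qquad \zeta=\max\Big\{\delta,\frac1{2U}\Big\},\qquad s=\Big\lceil\frac4\epsilon\ln\frac2\zeta\Big\rceil,\qquad w=\Big\lceil\frac{6h\ell}{\gamma\epsilon}\Big\rceil,\qquad M=\max\Big\{1,\Big\lceil\frac{B_h}\gamma\Big\rceil\Big\}.$$
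Starting at $r^*$, lay out $M$ consecutive slices of $2(s+w)+1$ ranks each. Let $c_k$ be the central rank of slice $k$.

> **Algorithm 1: DPPairs**
>
> 1. Draw $k_1,\dots,k_h$ independently and uniformly from $\{1,\dots,M\}$.
> 2. Run one of three modes.
>    - **Main**, with probability $1-2\gamma$. For each slice $k$, draw $\theta_k,\theta'_k$ independently and uniformly from $[1,w]$. Let $I_k=[x_{(c_k-s-\theta_k)},\,x_{(c_k+s+\theta'_k)}]$. Read the ends of $I_{k_1},\dots,I_{k_h}$ only. The result is their least witness in the hull, or $\perp$ if there is none.
>    - **Decoy**, with probability $\gamma$. Draw $\theta\in[0,s]$ with probability $\pi_\theta\propto e^{\epsilon\theta/4}$. Let $W_X(\theta)$ be the witness set of the $h$ intervals $[x_{(c_{k_i}-\theta)},\,x_{(c_{k_i}+\theta)}]$. The result is each element of $W_X(\theta)$ with probability $1/\ell$, and $\perp$ otherwise.
>    - **Idle**, with probability $\gamma$. The result is $\perp$.
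> 3. Output the result, replacing $\perp$ by a uniform element of $\mathcal X$.

Each mode reads at most $2h$ values. The mode is not revealed.

**Lemma 4.3.** Algorithm 1 is $(\epsilon,\delta)$-DP.

*Proof.* Fix $X\sim X'$ and condition on $k_1,\dots,k_h$. Let $A_X$ be the law of the main result, let $G_X(y)=\Pr_\theta[y\in W_X(\theta)]$, and let $P_X$ be the law of the result of step 2. For $y\in\mathcal X$,
$$P_X(y)=(1-2\gamma)A_X(y)+\frac\gamma\ell G_X(y).$$
We will use $e^{\epsilon/4}-1\le\epsilon/3$, and its consequence
$$\pi_0=\frac{e^{\epsilon/4}-1}{e^{\epsilon(s+1)/4}-1}\le\frac{\epsilon\zeta}3.$$

*Decoy mode.* By Lemma 3.2, for $\theta\ge1$ the intervals of radius $\theta-1$ in $X'$ lie inside those of radius $\theta$ in $X$. So $W_X(\theta)\subseteq W_{X'}(\theta-1)$, and
$$G_X(y)\le e^{\epsilon/4}G_{X'}(y)+\pi_0\,\mathbf 1[y\in W_X(0)].\tag{2}$$

*Main mode.* The result depends on at most $2h$ independent order statistics. By Lemma 3.2, $A_X$ and $A_{X'}$ are within $2h/w\le\gamma\epsilon/(3\ell)$ in total variation. Every main interval for $X$ contains every decoy interval for $X'$ in the same slice. Hence $A_X(y)>0$ implies $G_{X'}(y)=1$, and
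$$A_X(y)\le A_{X'}(y)+\frac{\gamma\epsilon}{3\ell}G_{X'}(y).\tag{3}$$
Since $e^{\epsilon/4}+\epsilon/3\le e^\epsilon$, inequalities (2) and (3) give
$$P_X(y)\le e^\epsilon P_{X'}(y)+\frac{\gamma\pi_0}\ell\,\mathbf 1[y\in W_X(0)].\tag{4}$$

*The result $\perp$.* Let $\mu_X=\sum_yG_X(y)/\ell\le1$. Summing (2) with the datasets exchanged gives $\mu_{X'}-\mu_X\le\epsilon/3+\pi_0$. Adding the contribution of the main mode, we get $P_X(\perp)-P_{X'}(\perp)\le\gamma(2\epsilon/3+\pi_0)$. As $P_{X'}(\perp)\ge\gamma$,
$$P_X(\perp)\le e^\epsilon P_{X'}(\perp)-\gamma(\epsilon/3-\pi_0).\tag{5}$$

If $\zeta=\delta$, sum (4) and (5) over any event. The additive terms total at most $\pi_0\le\delta$, and step 3 is post-processing.

Otherwise $\zeta=1/(2U)$. The final probability of $y$ is $P_X(y)+P_X(\perp)/U$. By (4) and (5), it exceeds $e^\epsilon$ times the corresponding probability for $X'$ by at most
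$$\gamma\pi_0-\gamma(\epsilon/3-\pi_0)/U\le0.$$
In this case the algorithm is $\epsilon$-DP. ∎

**Theorem 4.4.** For every $n$ and $q$, the following errors are achievable with probability at least $1-\beta$.

1. With two reads and $\epsilon$-DP: $O\big(\log U/(\beta\epsilon)\big)$.
2. With $2h$ reads and $(\epsilon,\delta)$-DP:
$$\frac{2^{O(h\log h)}}{\beta\epsilon}\left(\frac{\log^{(h)}U}\beta+\log\min\{U,1/\delta\}\right).$$

*Proof.* Privacy is Lemma 4.3. In the main mode, fix the offsets of all slices. Since $\max I_k\le\min I_{k+1}$, Lemma 4.2 applies with $p=1$. The sampled tuple is therefore bad with probability at most $B_h/M\le\gamma$. So with probability at least $1-3\gamma$, the output lies in the hull and has error at most $M(2(s+w)+1)$. For the first statement take $h=1$ and $\delta=0$, so that $M=1$. ∎

By Lemma 3.3, the first bound is optimal for constant $\beta$.

**Remark 4.5.** One read achieves error $w=\lceil U/(\beta\epsilon)\rceil$ with $\epsilon$-DP. With probability $1-\beta$, output a random one of $w$ consecutive order statistics around $r^*$. Otherwise output a uniform point. Every output has probability at least $\beta/U$, and this probability changes by at most $1/w$ between neighbors.

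## 5 A Lower Bound for Every Number of Reads

We first show that the output of a private mechanism can be predicted from any points that separate the values it reads. We then construct data on which each additional logarithm uses up two separators.

Fix $t=2h+1$ and $m\ge t$. For positions $r=(r_1<\dots<r_t)$, say that $u\in\mathbb Z^{t-1}$ *separates* $Z\in\mathbb Z^m$ at $r$ if $z_{r_j}\le u_j<z_{r_{j+1}}$ for all $j<t$.

**Definition 5.1.** Let $(f_Z)$ be a family of measures on $\mathbb Z$, indexed by the strictly increasing $Z\in\mathbb Z^m$. It is *$(K,\tau)$-dominated at $r$* if there are measures $\nu_u$, each of mass at most $K$, such that
$$f_Z(S)\le\nu_u(S)+\tau$$
for all $S$, whenever $u$ separates $Z$ at $r$.

**Lemma 5.2.** Let $\mathcal B$ be an $(\epsilon,\delta)$-DP mechanism on nondecreasing tuples in $[0,N)^m$ that reads exactly $t$ entries and outputs an integer. Let $f^r_Z(S)$ be the probability that it reads the set of positions $r$ and outputs an element of $S$. Put $f^r_Z=0$ for $Z\notin[0,N)^m$. Then $f^r$ is $(e^t,te^t\delta)$-dominated at $r$.

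*Proof.* Put $\nu_u=0$ if $u$ separates no valid input. Otherwise, let $Y$ equal $0$ before position $r_1$, equal $u_j$ on positions $[r_j,r_{j+1})$, and equal $N-1$ from position $r_t$ on. Let $\nu_u$ be $e^t$ times the law of $\mathcal B(Y)$.

Suppose $u$ separates a valid input $Z$. Replace entry $r_j$ of $Y$ by $z_{r_j}$, one $j$ at a time. Every intermediate tuple is nondecreasing, and the final tuple $Y'$ agrees with $Z$ on $r$. For fixed coins, an execution on $Z$ that reads exactly $r$ is also the execution on $Y'$. Thus $f_Z^r(S)\le\Pr[\mathcal B(Y')\in S]$, and (1) completes the proof. ∎

**Lemma 5.3.** Let $b\ge4$ be even, $T_0=bm$, and $T_h=2b^{T_{h-1}}$. There is a distribution $\mathcal D_h$ on strictly increasing tuples in $[0,T_h)^m$ with the following property. For every $r$ of length $2h+1$ and every family $(K,\tau)$-dominated at $r$,
$$\mathbb E_{X\sim\mathcal D_h}\,f_X([x_1,x_m])\le(5\cdot2^h-4)(K/b+\tau).$$

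*Proof.* For $h=0$, let $X$ be a uniform choice among $b$ disjoint runs of $m$ consecutive integers. The separator is empty, so one measure dominates all $b$ cases. This gives the bound.

For $h\ge1$, put $R=b^{T_{h-1}}$. Draw $Z\sim\mathcal D_{h-1}$ and an independent uniform $c\in[0,R)$, and let
$$x_i=c+b^{z_i}.$$
This distribution does not depend on $r$. Given $r$, write $k_j=z_{r_j}$, and call $p=x_{r_2}$ the *pivot*. A point $y\in[x_1,x_m]$ is *near* if $|y-p|<b^{z_1}$, and *far* otherwise.

*Near points.* Fix $Z$. Since $r_2\ge2$, we have $k_2\ge z_1+1$. The integer $g=b^{k_2}/2$ divides $R$, and $b^{k_{j+1}}-b^{k_j}\ge g$ for all $j<t$. Split the range of $c$ into blocks $[c_0,c_0+g)$. The single vector given by
$$u_j=c_0+g-1+b^{k_j}$$
separates $X$ for every $c$ in the block. A fixed $y$ is near for fewer than $2b^{z_1}$ values of $c$. So the average mass of the near points is at most
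$$2Kb^{z_1}/g+\tau\le4K/b+\tau.\tag{6}$$

*Far points.* For $y\ne p$, let $\psi_p(y)=\lfloor\log_b|y-p|\rfloor$. Every far point has $\psi_p(y)\in[z_1,z_m]$. Let $X[Z,p]=(p-b^{k_2}+b^{z_i})_{i\le m}$ be the tuple with exponents $Z$ and pivot $p$. For $Z$ with nonnegative entries, define
$$f'_Z(S)=\frac1{2R}\sum_{p=0}^{2R-1}f_{X[Z,p]}\big(\psi_p^{-1}(S)\big),$$
and put $f'_Z=0$ otherwise. Given $Z$, the actual pivot is uniform on $R$ of these $2R$ values. The expected mass of the far points is therefore at most $2\,\mathbb E f'_Z([z_1,z_m])$.

We claim that $f'$ is $(K,\tau)$-dominated at $(r_3,\dots,r_t)$. Suppose $\sigma=(\sigma_3,\dots,\sigma_{t-1})$ separates a nonnegative $Z$ there, so that $k_j\le\sigma_j<k_{j+1}$. Then
$$u(\sigma,p)=(p-1,\ p,\ p+b^{\sigma_3},\ \dots,\ p+b^{\sigma_{t-1}})$$
separates $X[Z,p]$ at $r$. For the first two coordinates, this holds because entry $r_2$ equals $p$. For the others, it follows from $b^{k_j}\le b^{\sigma_j}$ and
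$$b^{\sigma_j}+b^{k_2}\le2b^{k_{j+1}-1}<b^{k_{j+1}}.$$
The vector $u(\sigma,p)$ does not depend on $Z$. Hence the measures
$$\nu'_\sigma(S)=\frac1{2R}\sum_{p=0}^{2R-1}\nu_{u(\sigma,p)}\big(\psi_p^{-1}(S)\big)$$
prove the claim, where we put $\nu'_\sigma=0$ if $\sigma$ has a negative entry.

By induction, the far points contribute at most $2(5\cdot2^{h-1}-4)(K/b+\tau)$. Adding (6) gives the lemma. ∎

**Theorem 5.4.** Let $t=2h+1$ and $E\ge t$. If a $t$-read $(\epsilon,\delta)$-DP mechanism has error at most $E$ with probability at least $1/2$ on every input, then
$$(400E)^{3t}\ge\min\{\log^{(h)}U,\ 1/\delta\}.$$

*Proof.* Let $m=2E+1$, $b=(400E)^t$ and $N=\lfloor(U-2)/m\rfloor$. We may assume $\delta\le1/b$.

Given a nondecreasing $Z\in[0,N)^m$, form the dataset consisting of $r^*-E-1$ zeros, then the values $mz_i+i$, then copies of $U-1$. Its pattern does not depend on $Z$, and neighboring tuples give neighboring datasets. Run the mechanism and map its output $y$ to $\lfloor(y-1)/m\rfloor$. After adding unused reads, we obtain a mechanism as in Lemma 5.2. Its output lies in $[z_1,z_m]$ with probability at least $1/2$.

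Suppose $N\ge T_h$. Apply Lemma 5.3 and sum over the at most $(3E)^t$ choices of $r$:
$$\frac12\le(3E)^t\cdot5\cdot2^h\cdot\frac{e^t(1+t)}b\le\frac{5(33E)^t}b<\frac12.$$
This is a contradiction. So $N<T_h$, and $U\le mT_h+1\le bT_h$. Since $b\ge400$, we have $\log(bT_j)\le bT_{j-1}$ for all $j\ge1$. Therefore $\log^{(h)}U\le bT_0\le b^3$. ∎

**Corollary 5.5.** Fix $\epsilon$ and $\beta$, let $U\to\infty$, and consider the median of sufficiently large datasets.

1. For fixed $t\ge1$, let $\lambda=\log^{(\lfloor t/2\rfloor)}U$. If $0\le\delta\le1/\lambda$, the optimal error with $t$ reads is $(\lambda+\log\min\{U,1/\delta\})^{\Theta(1)}$.
2. For a sufficiently large constant $C$, let $(\log^*U)^{C\log^*U}\le E\le U$ and $\delta=2^{-\sqrt E}$. The least number of reads achieving error $E$ is $2(\log^*U-\log^*E)\pm O(1)$.

*Proof.* The first statement combines Lemma 3.3, Theorem 4.4, Remark 4.5 and Theorem 5.4.

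For the second, let $d=\log^*U-\log^*E$. For $h=d+2$ we have $\log^{(h)}U\le\log E$, so Theorem 4.4 gives error $2^{O(h\log h)}\sqrt E\le E$. For $h=d-2\ge0$ we have $\log^{(h)}U\ge2^E$. With $2h+1$ reads, Theorem 5.4 would then give $(400E)^{6h+3}\ge2^{\sqrt E}$. This is false, because $h\le\log E$. ∎

## 6 Bounded Space

A *comparison-based sketch* processes the stream once and keeps some items together with arbitrary side information. The kept positions and the side information depend only on the pattern seen so far and, for a randomized sketch, on its coins. A dropped item cannot be recovered. At the end, a randomized release step sees the side information and the kept values. Privacy is required of the whole procedure, and $n$ is known in advance.

### 6.1 Deterministic Sketches

**Theorem 6.1.** Let $n$ be even, $1/n\le\alpha\le1/20$ and $U\ge n^2$. Suppose a deterministic comparison-based sketch keeps at most $s$ items and yields an $\epsilon$-DP, $\alpha$-approximate median with probability at least $1-\beta$. Then
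$$s=\Omega\left(\frac{\log(U/\beta)}{\alpha\epsilon}\right).$$

*Proof.* Let the first half of the stream be strictly increasing. The positions kept at the end of this half do not depend on the values. The half contains at least $1/(12\alpha)$ disjoint windows of $2\lfloor\alpha n\rfloor+1$ positions. One of them therefore contains $\kappa\le12\alpha s$ kept positions.

Give the items before this window fixed values in $[1,n)$, and those after it fixed values in $[U-n,U-1)$. Fill the second half with copies of $0$ and $U-1$ so that the window is centered at the median. For $1\le j\le J=\lfloor U/n\rfloor-2$, let $X^j$ place the window's values in $[jn,(j+1)n)$.

Turn $X^1$ into $X^j$ by moving the window's items one at a time, largest first. The pattern never changes. Moving a dropped item does not affect the output law, and moving a kept item changes it by a factor of at most $e^\epsilon$. So on $X^1$, the output lies in $[jn,(j+1)n)$ with probability at least $e^{-\kappa\epsilon}/2$. For $j\ge2$ these are disjoint failure events, so $\beta\ge(J-1)e^{-\kappa\epsilon}/2$. Since $J-1\ge0.8\sqrt U$, the bound follows. ∎

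### 6.2 Randomized Sketches

A small sketch cannot return exact order statistics. The two-read argument survives because it can be expressed through the probabilities that a selected value lies below a fixed threshold.

Assume $U=2^D$; otherwise enlarge the universe and clip the answer. Let $0<\alpha\le1$, and in this subsection put
$$\gamma=\beta/4,\qquad\zeta=\frac{\gamma\epsilon}{16U},\qquad L=\ln(1/\zeta),\qquad\Gamma=\lfloor\alpha n/10\rfloor.$$
Assume $n\ge CL/(\alpha\beta\epsilon)$ for a sufficiently large constant $C$.

**Lemma 6.2.** There is a randomized comparison-based sketch with $O(\alpha^{-1}\log^2(L/\alpha))$ items that, given a rank $\rho$, reads at most one value and returns $\mathrm{Sel}(\rho)\in\mathcal X$. It has the following properties.

- (a) For each fixed $y$, the bit $\mathbf 1[\mathrm{Sel}(\rho)<y]$ is $(\epsilon/10)$-DP.
- (b) The mean of this bit changes by at most $1/\Gamma$ between neighbors.
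- (c) With probability at least $1-\zeta$, we have $x_{(\rho-2\Gamma)}\le\mathrm{Sel}(\rho)\le x_{(\rho+2\Gamma)}$.

*Proof.* Pad the stream with $+\infty$ to a length $n'<2n$ that is a power of two. With sufficiently large implied constants, choose powers of two
$$B=\Theta(L),\qquad S=\min\{n',\Theta(B/\alpha^2)\},\qquad k=\min\{S,\Theta(\alpha^{-1}\log S)\},$$
and let $g=n'/S$.

Build a complete binary tree over the stream positions. A leaf holds its item with weight one. Each internal node merges the sorted lists of its children. In the lowest $\log_2g$ and the highest $\log_2(S/k)$ internal levels, the node then *halves* its list: it keeps the odd or the even entries by a fair coin, and doubles their weight.

The $B$ nodes at depth $\log_2B$ hold lists of weight $\omega=\max\{g,n'/(kB)\}$. Each of them finally *shifts* its list by an independent integer $Z$, where
$$\Pr[Z=z]\propto e^{-\eta|z|},\qquad\eta=\min\{1,\epsilon\omega/20\}.$$
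Entries pushed off one end are dropped. Vacated places receive $-\infty$ at the bottom or $+\infty$ at the top.

To compute $\mathrm{Sel}(\rho)$, draw $\rho'$ uniformly from $[\rho-\Gamma,\rho+\Gamma]$ and return entry $\lceil\rho'k/n'\rceil$ of the root list. Infinite entries and out-of-range indices are read as $0$ at the bottom and $U-1$ at the top.

The lowest levels amount to sampling one item from each group of $g$. The other levels need one list each, so the space is $O(k\log S)$ items.

Fix $y\in[1,U-1]$; for other $y$ the bit is constant. The *count* of a list is its number of entries below $y$. Merging adds counts. Halving maps a count $c$ to $\lfloor(c+\xi)/2\rfloor$ for a fair bit $\xi$. Shifting adds $Z$ and clips to the range of possible counts. If $\hat F$ is $n'/k$ times the root count, then $\mathrm{Sel}(\rho)<y$ exactly when $\hat F\ge\rho'$.

(a) Consider the path from the changed item to its shifting node. Condition on all randomness except the halving coins on this path and that node's $Z$. Apply repeatedly the identity
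$$\Big\lfloor\frac{\lfloor a/v\rfloor+c+\xi}2\Big\rfloor=\Big\lfloor\frac{a+vc+v\xi}{2v}\Big\rfloor.$$
It shows that the count before the shift is $\lfloor(A+V)/\omega\rfloor$, where $V$ is uniform on $[0,\omega)$ and the integer $A$ changes by at most one between neighbors.

Each point probability of this count plus $Z$ is thus an average of $\omega$ terms. Replacing $A$ by $A+1$ changes one term, and all terms in the two averages are within a factor $e^\eta$ of one another. The ratio of the two averages, in either order, is at most $1+(e^\eta-1)/\omega\le1+\epsilon/10$. The bit is a post-processing of this noisy count.

(b) Use the same coins on both streams. Counts along the path to the root differ by at most one. A difference survives each of the $\log_2(n'/k)$ halvings with probability $1/2$, and once lost it never reappears. So $\mathbb E|\hat F_X-\hat F_{X'}|\le1$. Averaging over $\rho'$ gives (b).

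(c) There are three contributions to the difference between $\hat F$ and the number of items below $y$.

- Sampling contributes nothing if $g=1$. Otherwise, by Hoeffding's inequality, it exceeds $\Gamma/3$ with probability at most $2\exp(-2\Gamma^2S/(9n'^2))\le2e^{-B}$.
- Each upper halving level contributes at most $n'/(2k)$, for a total of at most $\Gamma/3$.
- Since $\mathbb Ee^{\eta|Z|/2}\le2$, Markov's inequality bounds the shifts' contribution by $4B\omega/\eta=4\max\{Bg,\,n'/k,\,20B/\epsilon\}\le\Gamma/3$, except with probability $e^{-B}$.

Apply this at $y=x_{(\rho-2\Gamma)}$ and $y=x_{(\rho+2\Gamma)}+1$. The total failure probability is at most $6e^{-B}\le\zeta$. ∎

**Theorem 6.3.** Let $n\ge CL/(\alpha\beta\epsilon)$, where $L=\Theta(\log(U/(\beta\epsilon)))$. A randomized comparison-based sketch with $O(\alpha^{-1}\log^2(L/\alpha))$ items yields an $\epsilon$-DP, $\alpha$-approximate $q$-quantile with probability at least $1-\beta$. Its release step reads at most two values.

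*Proof.* Run two independent copies of Lemma 6.2, one to produce $a$ and one to produce $b$. Choose a cell of $\mathcal X$, or $\perp$, as follows.

- **Main**, with probability $1-3\gamma$. Take $a=\mathrm{Sel}(r^*-8\Gamma)$ and $b=\mathrm{Sel}(r^*+8\Gamma)$. If $a\le b$, choose the smallest cell containing both.
- **Decoy**, with probability $\gamma$. Take $a=\mathrm{Sel}(r^*-2\Gamma)$ and $b=\mathrm{Sel}(r^*+2\Gamma)$. If $a\le b$, choose each cell containing both with probability $1/(D+1)$.
- **Uniform**, with probability $\gamma$. Choose one of the $2U-1$ cells uniformly.

In all remaining cases choose $\perp$. Output the midpoint of the cell, the element of a singleton cell, or $0$ for $\perp$. By (c), the error is at most $10\Gamma$ except with probability $3\gamma+2\zeta\le\beta$.

For privacy, fix $X\sim X'$ and a cell $Q=[l,l')$. Let $G_X(Q)=\Pr[l\le a\le b<l']$ in the decoy mode. By (c), this lies within $2\zeta$ below the product $\Pr[a\ge l]\Pr[b<l']$. Property (a) then gives
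$$G_X(Q)\le e^{\epsilon/5}G_{X'}(Q)+3\zeta.\tag{7}$$

In the main mode, $Q$ has probability $A_X(Q)=\Pr[a\in Q_0]\Pr[b\in Q_1]$. Here $Q_0,Q_1$ are the halves of $Q$, or both equal $Q$ for a singleton. By (b), $A_X(Q)-A_{X'}(Q)\le4/\Gamma$. If $A_X(Q)>2\zeta$, then (c) shows that $Q$ contains $[x_{(r^*-6\Gamma)},x_{(r^*+6\Gamma)}]$. By Lemma 3.2 and (c), this implies $G_{X'}(Q)\ge1/2$. In either case,
$$A_X(Q)\le A_{X'}(Q)+\frac8\Gamma G_{X'}(Q)+2\zeta.\tag{8}$$

The assumption on $n$ gives $8/\Gamma\le\gamma\epsilon/(2(D+1))$. Since $e^{\epsilon/5}+\epsilon/2\le e^\epsilon$, the first two modes together satisfy the privacy inequality for $Q$ up to an additive $5\zeta$. The uniform mode absorbs this, because $5\zeta\le\epsilon\gamma/(2U)$.

Finally, sum (7) over all cells with the datasets exchanged. The probability of $\perp$ on $X$ exceeds that on $X'$ by at most
$$2\zeta+\gamma(e^{\epsilon/5}-1)+6U\zeta\le\gamma\epsilon.$$
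As $\perp$ always has probability at least $\gamma$, it also satisfies the privacy inequality. ∎

## 7 Conclusion & Future Work

Two values at random ranks suffice for an optimally accurate, purely private quantile. Under approximate privacy, $t$ values give exactly $\lfloor t/2\rfloor$ iterated logarithms. Three quantitative questions remain.

**The exponent.** Corollary 5.5 determines the error only up to a power depending on $t$. In particular, an unpaired read might still give a polynomial improvement.

**High confidence.** Our bounds are polynomial in $1/\beta$. Taking the median of repeated runs, with the privacy budget divided among them, gives error $O(\epsilon^{-1}\log U\log(1/\beta))$ from $O(\log(1/\beta))$ reads. We do not know how many reads are needed for error $O(\epsilon^{-1}\log(U/\beta))$.

**Randomized space.** Can a comparison-based sketch remove the logarithmic factors in Theorem 6.3 at the same stream length?
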